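# Large Scale Constrained Linear Regression in Input Sparsity Time: High Precision without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a faster algorithm for least squares regression over an arbitrary closed convex set. For an $n\times d$ matrix $A$ and any relative error $\epsilon\ge n^{-O(1)}$, it takes $O(\mathrm{nnz}(A)+n+d^{\theta})$ time and a constant number of $d$-dimensional projections. Here $\theta$ is any constant above the matrix multiplication exponent. For general $\epsilon$, it makes $O(1+\log(1/\epsilon)/\log n)$ passes and projections. This improves the low and high precision bounds of Wang and Xu (2018), as well as later input sparsity bounds. For integer data, the same bound counts operations on $O(\log n)$-bit words, however ill conditioned $A$ is. We also prove that, for tall problems and a wide range of $\epsilon$, the algorithm makes the optimal number of adaptive linear measurements of the data, up to a constant factor.

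## 1 Introduction

Constrained linear regression includes the LASSO, non-negative least squares and many signal recovery problems. Given $A\in\mathbb R^{n\times d}$ of rank $d<n$, a vector $b\in\mathbb R^n$ and a nonempty closed convex set $\mathcal W$, the problem is
$$\min_{x\in\mathcal W} f(x)=\|Ax-b\|^2 .$$
We seek $x\in\mathcal W$ with $f(x)\le(1+\epsilon)f(x^*)$, where $x^*$ is the minimizer and $0<\epsilon<1$.

Wang and Xu (2018) combined sketched preconditioning with first-order methods. Their main result reaches additive error $\epsilon$ in $O(d\log n/(r\epsilon^2))$ iterations with batch size $r$, treating $\sup_{\mathcal W}f$ as a constant. They also gave an accelerated version, and a full gradient method for high precision. Each iteration solves a $d$-dimensional quadratic program over $\mathcal W$, whose cost we call $T_{\mathcal W}$.

Later work left two gaps. First, the known algorithms pay either an additive $\mathrm{poly}(1/\epsilon)$ term or a logarithmic factor on the input size. Second, most bounds count exact real operations. The best finite precision bound we know for high precision regression multiplies the input size by $\log\kappa$, where $\kappa$ is the condition number of $A$. This factor can be $\Omega(d)$ even if all entries lie in $\{0,1,2\}$.

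This paper closes both gaps. Fix a constant $\theta>\omega$, where $\omega$ is the matrix multiplication exponent, and put
$$N=\mathrm{nnz}(A)+n,\qquad k=1+\Big\lceil\frac{\log(1/\epsilon)}{\log n}\Big\rceil .$$

| Method | Time, up to a constant | Constraints | Model |
|---|---|---|---|
| HDpwAccBatchSGD (Wang and Xu 2018) | $nd\log n+d^3\log d+(rd+T_{\mathcal W})\big(\frac{d\log n}{r\epsilon}+\log\frac1\epsilon\big)$ | yes | real |
| pwGradient (Wang and Xu 2018) | $nd\log d+d^3\log d+(nd+T_{\mathcal W})\log\frac1\epsilon$ | yes | real |
| pwGradient with an input sparsity preconditioner | $d^\theta+(N+T_{\mathcal W})\log\frac1\epsilon$ | yes | real |
| Dereziński (2022) | $nd\log n+d^3\log d+nd\frac{\log(1/\epsilon)}{\log(n/d)}$ | no | real |
| Chenakkod et al. (2024) | $N+d^\theta+d^{2+\gamma}/\epsilon$ | no | real |
| Chenakkod et al. (2024) | $N+d^\theta+d^{2+\gamma}\mathrm{poly}(1/\epsilon)$, plus one $O(d/\epsilon^2)\times d$ instance | yes | real |
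| Ghadiri, Peng and Vempala (2023) | $\tilde O\big((d^\theta+(N+d^2)\log^2\frac1\epsilon)\log\kappa\big)$ | no | bit |
| **Theorem 4** | $d^\theta+(N+T_{\mathcal W})k$ | yes | real and word |
| **Theorem 5** | $d^\theta+(N+d^2)k$ | no | real and word |

*Table 1: Running times. Here $\gamma>0$ is any constant, and earlier $d^\omega$ terms are written as $d^\theta$.*

Our contributions are the following.

- One algorithm covers both precision regimes. At every inverse polynomial precision it takes $O(N+d^\theta)$ time and $O(1)$ projections. It needs no bound on $\mathcal W$ or on $\sup_{\mathcal W}f$. When the latter is constant, our guarantee implies the additive one of Wang and Xu.
- The bound holds on a machine with $O(\log n)$-bit words. The iterates may have $\Omega(d\log n)$ bits per coordinate, yet each pass over $A$ is exact and costs $O(N)$ word operations.
- We prove that $\Omega(nk)$ adaptive linear measurements are necessary when $n\ge4d$ and $n^{-\sqrt d}\le\epsilon\le n^{-144}$. Our algorithm matches this for $n\ge d^{2+\gamma}$.

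## 2 Related Work

For low precision, input sparsity time regression begins with Clarkson and Woodruff (2013) and Nelson and Nguyen (2013). The additive term was reduced by Chepurko et al. (2022), Cherapanamjeri et al. (2023) and Chenakkod et al. (2024). Chenakkod, Dereziński and Dong (2025) sharpen the reduction for constrained problems. All these low precision bounds are polynomial in $1/\epsilon$. We borrow the device of estimating leverage scores coarsely from a constant number of random vectors (Li, Miller and Peng 2013; Cohen et al. 2015; Chepurko et al. 2022).

For high precision, our iteration is the Iterative Hessian Sketch (Pilanci and Wainwright 2016) with one fixed sketch, as proposed by Wang and Xu. Cormode and Dickens (2019) studied the method with sparse sketches. For dense unconstrained problems, Lacotte and Pilanci (2019) and Dereziński (2022) showed that a larger sketch or batch reduces the error by a polynomial factor per pass. Our real arithmetic bound combines that idea with coarse leverage scores.

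For finite precision, the closest result is that of Ghadiri, Peng and Vempala (2023). The principle that a sum known to be small can be computed modulo a small number was used by Emiris, Pan and Yu (1998) in iterative refinement for square systems. Exact scaled residuals also appear in Wan (2006). We use these ideas, with exact integer solvers, to remove $\kappa$ from every pass over the data, including leverage score estimation.

Lower bounds for matrix-vector queries are given by Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026). Kacham and Woodruff (2023) bound the number of rounds of general linear measurements needed for matrix recovery. Our bound concerns the total number of measurements, with unlimited adaptivity.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^THx$, and $A_i$ for row $i$ of $A$. Let $G=A^TA$, $r^*=Ax^*-b$ and $\rho=\|r^*\|$. The leverage scores $\tau_i=A_iG^{-1}A_i^T$ sum to $d$.

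Put $\theta'=(\theta+\omega)/2$ and $c=(1-\theta'/\theta)/9$. Let $h$ be the power of two in $[n^c,2n^c)$. By the weighted AM–GM inequality,
$$n^{9c}d^{\theta'}\le n+d^\theta. \tag{1}$$
Hidden constants may depend on $\theta$. We assume that $n$ exceeds a suitable constant, since otherwise one can form $G$ and project once.

In the **real model**, arithmetic operations and comparisons have unit cost. In the **word model**, words have $\Theta(\log n)$ bits, and the entries of $A$ and $b$ are *short*, meaning integers of magnitude $n^{O(1)}$. This covers fixed point data with $O(\log n)$ bits after scaling. In both models a random short integer costs $O(1)$.

**Definition 1 (Projection routine).** Given $H\succ0$, $u\in\mathbb R^d$ and $\eta>0$, the call $\mathrm{Proj}(H,u,\eta)$ returns $y\in\mathcal W$ such that
$$\|y-H^{-1}u\|_H^2\le(1+\eta)\min_{w\in\mathcal W}\|w-H^{-1}u\|_H^2 .$$

This is the quadratic program that Wang and Xu solve exactly in each iteration. We let $T_{\mathcal W}$ bound the cost of each call we make.

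In the word model, $y$ is a rational vector with a common denominator. There $T_{\mathcal W}$ also covers $O(d)$ arithmetic operations on numbers of $O(\ell+\log(n/\epsilon))$ bits, where $\ell$ is the length of the longest number sent to or returned by the routine.

### 3.1 Randomized Linear Algebra

**Theorem 1 (Cohen 2016).** There are $s=O(1)$, $m=O(hd\log n)$ and a random $S\in\{0,\pm1\}^{m\times n}$, with $s$ nonzeros per column and generated in $O(n)$ time, such that with probability at least $1-n^{-2}$,
$$\tfrac s2G\preceq(SA)^TSA\preceq\tfrac{3s}2G .$$

**Theorem 2 (Matrix Chernoff bound for row sampling; Tropp 2012).** Let $p_i\in(0,1]$ satisfy $p_i\ge\min\{1,\beta\tau_i\}$. Let $\Lambda$ be diagonal with independent entries, where $\Lambda_{ii}=1/p_i$ with probability $p_i$ and $\Lambda_{ii}=0$ otherwise. For $0<\delta<1$, the relation
$$(1-\delta)G\preceq A^T\Lambda A\preceq(1+\delta)G$$
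fails with probability at most $2de^{-\delta^2\beta/3}$.

### 3.2 Exact Linear Algebra

**Theorem 3.** Let $B\in\mathbb Z^{d\times d}$ be nonsingular with short entries. Las Vegas algorithms compute each of the following in expected $d^{\theta'}\log^{O(1)}n$ bit operations.

(a) (Storjohann 2005) The vector $B^{-1}u$, for an integer vector $u$ with $O(d\log n)$-bit entries.

(b) (Birmpilis, Labahn and Storjohann 2023, Section 9) The invariant factors $s_1,\dots,s_d$ of $B$, whose product is $|\det B|$, and vectors $v_j,w_j\in\{0,\dots,s_j-1\}^d$ such that $B^{-1}-\sum_jv_jw_j^T/s_j$ is an integer matrix.

With restarts, the same time bounds hold with probability $1-n^{-3}$.

## 4 Sampled Preconditioning with Modular Residuals

### 4.1 Main Idea

By (1), we can afford to sample $n^{\Omega(1)}$ times more rows than a constant factor preconditioner needs. This gives a matrix $H$ within relative error $O(1/h)$ of $G$. Each preconditioned projected gradient step then divides the error by $h$.

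In the word model, the obstacle is the product $Ax_t$, because $x_t$ can be very long. We round $x_t$ to a grid whose spacing $\mu_t$ is proportional to the current error. The integer vector $\Delta=(x_t-x_{t-1})/\mu_t$ may still be long, but convergence forces $A\Delta$ to be short. So only the last $O(\log n)$ bits of $\Delta$ matter.

To be precise, fix a sufficiently large short power of two $Q$. If $\Delta$ and $b'$ are integer vectors with $\|A\Delta-b'\|_\infty<Q/2$, then $A\Delta-b'$ is determined by its residue modulo $Q$. It can therefore be computed exactly from $\Delta\bmod Q$ and $b'\bmod Q$ in $O(N)$ word operations. We call this a **modular product**.

### 4.2 Algorithm

**Algorithm 1: SampledHessian$(A)$**

1. Draw $S$ as in Theorem 1 and form $\tilde G=(SA)^TSA$.
2. For $j=1,\dots,J=\lceil4/c\rceil$:
   - Draw $\xi_j\in\mathbb Z^m$ whose entries are independent sums of $h^2$ random signs.
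   - Compute $z_j=\tilde G^{-1}(SA)^T\xi_j$.
   - Round it to $\tilde z_j$ with $\|A(\tilde z_j-z_j)\|\le n^{-1/2}$, and compute $A\tilde z_j$.
3. Let $\ell_i=\max_j(A_i\tilde z_j)^2$. Let $p_i$ be the smallest number in $\{1,h^{-1},h^{-2},\dots\}$ that is at least $\min\{1,h^3(\ell_i+1/n)\}$.
4. Draw $\Lambda$ as in Theorem 2. Return $\Lambda$ and $H=A^T\Lambda A$.

**Algorithm 2: ModularIHS$(A,b,\epsilon)$**

1. Run Algorithm 1. Set $T=\lceil\log_h(360n^4/\epsilon)\rceil$ and $\eta=h^{-2T}/8$.
2. Set $u_0=A^T\Lambda b$ and $y_0=\mathrm{Proj}(H,u_0,\eta)$.
3. Draw $v$ uniformly from $\{1,\dots,n^2\}^n$ and set $\zeta=|(A^Tv)^Ty_0-v^Tb|$. If $\zeta=0$, return $y_0$.
4. Let $\sigma_0$ be the power of two in $[6n\zeta,12n\zeta)$, and let $\Gamma\ge\sqrt{d\operatorname{tr}H}$ be a short power of two. Set $\sigma_t=\sigma_0h^{-t}$ and $\mu_t=\sigma_t/\Gamma$.
5. For $t=0,\dots,T-1$:
   - Set $x_t=\mu_t\lfloor y_t/\mu_t\rfloor$, coordinatewise.
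   - By a modular product, compute $e_0=Ax_0-b$ if $t=0$, and $e_t=A(x_t-x_{t-1})$ otherwise.
   - Set $u_{t+1}=u_t+A^T(\Lambda-I)e_t$ and $y_{t+1}=\mathrm{Proj}(H,u_{t+1},\eta)$.
6. Return $y_T$.

In the real model we skip Steps 3 and 4 of Algorithm 2, omit all rounding, and use ordinary products. The rounded points $x_t$ need not be feasible, but the output always is.

**Theorem 4 (Main theorem).** In either model, with probability at least $1-1/n$, Algorithm 2 returns $x\in\mathcal W$ with $f(x)\le(1+\epsilon)f(x^*)$. It makes $O(k)$ calls to the projection routine and takes time
$$O\left(d^\theta+\big(\mathrm{nnz}(A)+n+T_{\mathcal W}\big)\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\right).$$
In the word model, $H$ is short. If $\rho>0$, all numbers sent to the routine have $O(\log(n/\epsilon)+|\log\rho|)$ bits. If $\rho=0$, only the call with the short vector $u_0$ is made.

**Remark 1.** Let $\mathcal W$ be a rational polyhedron, or a linear image of one such as an $\ell_1$ ball, with encoding length $\langle\mathcal W\rangle$. Convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980). This implements the routine. It also bounds the length of $\rho^2$, which is the value of such a program with the short data $G$, $A^Tb$ and $b^Tb$. The total cost is then
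$$O(Nk)+\mathrm{poly}\big(d,\langle\mathcal W\rangle,\log(1/\epsilon)\big)$$
word operations, with no oracle and no dependence on $\kappa$.

### 4.3 Further Reducing the Cost without Constraints

When $\mathcal W=\mathbb R^d$, a projection is a linear solve. In the word model we cannot afford to store $H^{-1}$, which may occupy $\Omega(d^3)$ words. However, modular products need only the $O(\log n)$ bits of each entry of $H^{-1}$ nearest the binary point. Theorem 3(b) lets us compute these bits once.

**Theorem 5.** Let $\mathcal W=\mathbb R^d$. In either model, with probability at least $1-1/n$, one can find $x$ with $f(x)\le(1+\epsilon)f(x^*)$ in time $O(d^\theta+(N+d^2)k)$.

## 5 A Matching Lower Bound

Let $C=[A\ b]$. A *linear measurement* chooses a matrix $M$, possibly depending on all earlier answers, and receives the exact value $\sum_{ij}M_{ij}C_{ij}$. An entry of $C$, an entry of a sketch and a residual $A_ix-b_i$ each cost one measurement.

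**Theorem 6.** Let $\mathcal W=\mathbb R^d$ and $n\ge4d$, and suppose that
$$K=\left\lfloor\min\Big\{\frac{\sqrt d}{24},\ \frac{\log(1/\epsilon)}{72\log n}\Big\}\right\rfloor\ge2 .$$
Let $C$ have independent standard Gaussian entries. Any algorithm that makes at most $(K-1)n$ linear measurements finds $x$ with $f(x)\le(1+\epsilon)f(x^*)$ with probability at most $1/n$.

Algorithm 2 sees the data only through $b$, the sketch $SA$, $O(h^8d)$ rows, and $O(k)$ products with $A$ or $A^T$. These amount to $O(nk+n^{9c}d^2)$ measurements, and $c$ can be made arbitrarily small. Hence, for $n\ge d^{2+\gamma}$ and $n^{-\sqrt d}\le\epsilon\le n^{-144}$, the measurement complexity of regression is
$$\Theta\big(n\log(1/\epsilon)/\log n\big).$$
This is a bound on measurements of real data. It is not a time lower bound for the word model.

## 6 Conclusion

At any inverse polynomial precision, constrained linear regression reduces to a constant number of projections in $O(\mathrm{nnz}(A)+n+d^\theta)$ time. For short integer data, all passes over $A$ use words of logarithmic length, whatever the condition number. Our results are theoretical, and the constants grow as $\theta$ approaches $\omega$. We do not settle whether the factor $k$ in the running time can be reduced when $\epsilon=n^{-\omega(1)}$.

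## Appendix A: Proof of the Main Theorem

**Lemma 7.** With probability $1-O(n^{-2})$, Algorithm 1 takes $O(N+d^\theta)$ time in either model, samples $O(h^8d)$ rows, and returns $H$ with
$$(1-\delta)G\preceq H\preceq(1+\delta)G,\qquad\delta=\frac1{16h}. \tag{2}$$
The entries of $\Lambda$ are integers in $[0,n]$.

*Proof.* Assume the conclusion of Theorem 1. Put $q_i=SA\tilde G^{-1}A_i^T$. Then $A_iz_j=q_i^T\xi_j$, and
$$\frac{2\tau_i}{3s}\le\|q_i\|^2=A_i\tilde G^{-1}A_i^T\le2\tau_i .$$
For $q_i\ne0$, the variable $X=q_i^T\xi_j/(h\|q_i\|)$ is a weighted sum of independent signs. It has variance one and weights of magnitude at most $1/h$. The Berry–Esseen theorem gives $\Pr(|X|<1/h)\le3/h$. Hoeffding's inequality gives $\Pr(|X|>h)\le2e^{-h^2/2}$. So, except with probability $n(3/h)^J+2nJe^{-h^2/2}=O(n^{-2})$, every $i$ satisfies
$$\|q_i\|^2\le\max_j(A_iz_j)^2\le h^4\|q_i\|^2 .$$
Rounding changes each $A_iz_j$ by at most $n^{-1/2}$. Therefore
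$$\frac{\tau_i}{3s}\le\ell_i+\frac1n\le4h^4\tau_i+\frac3n .$$
Theorem 2 with $\beta=h^3/(3s)$ now gives (2), except with probability $2de^{-\Omega(h)}$. Also $\sum_ip_i\le h^4(4h^4d+3)$, so a Chernoff bound shows that $O(h^8d)$ rows are sampled. Each $1/p_i$ is a power of $h$ and is at most $n$.

We turn to the time. Forming $SA$ takes $O(N+md)$. Forming $\tilde G$ and $H$ takes $O(h^8)$ products of $d\times d$ matrices. Each $p_i$ needs $O(1)$ comparisons.

In the word model, compute $z_j$ by Theorem 3(a). Take $\tilde z_j=\lfloor\Gamma'z_j\rfloor/\Gamma'$, where $\Gamma'\ge\sqrt{nd}\,\|A\|_F$ is a short power of two. This has the required accuracy and costs $d^2\log^{O(1)}n$. Since
$$\|Az_j\|^2\le2z_j^T\tilde Gz_j\le2\|\xi_j\|^2\le2mh^4,$$
the integer vector $A(\Gamma'\tilde z_j)$ is short, and a modular product computes it.

The total is $O(N+h^8d^{\theta'}\log^{O(1)}n)$, which is $O(N+d^\theta)$ by (1). ∎

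From now on we assume (2). In particular $G\preceq2H$, so $\|Aw\|\le\sqrt2\|w\|_H$ for all $w$.

**Lemma 8.** We have $\|y_0-x^*\|_H\le3\sqrt n\,\rho$. Moreover, with probability at least $1-n^{-2}$, either Step 3 of Algorithm 2 returns $x^*$, or
$$3\sqrt n\,\rho\le\sigma_0\le72n^4\rho. \tag{3}$$

*Proof.* Let $z=H^{-1}u_0$. Then $z-x^*=-H^{-1}A^T\Lambda r^*$. The matrix $\Lambda^{1/2}AH^{-1}A^T\Lambda^{1/2}$ is an orthogonal projector, so
$$\|z-x^*\|_H\le\|\Lambda^{1/2}r^*\|\le\sqrt n\,\rho .$$
Definition 1 gives $\|y_0-z\|_H\le\sqrt2\|x^*-z\|_H$, and the first claim follows.

Put $r=Ay_0-b$. Since $y_0$ is feasible, $\rho\le\|r\|\le6\sqrt n\,\rho$. If $r=0$, then Step 3 returns $y_0=x^*$.

Otherwise, fix all coordinates of $v$ except one at which $|r_i|$ is largest. At most one value of that coordinate gives $|v^Tr|<\|r\|_\infty/2$. Thus, with probability at least $1-n^{-2}$,
$$0<\frac{\|r\|}{2\sqrt n}\le\zeta\le n^{5/2}\|r\| ,$$
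which implies (3). ∎

In the real model, define $\sigma_t=3\sqrt n\,\rho\,h^{-t}$ for the analysis. Then (3) holds there too.

**Lemma 9.** Assume (3). Then $\|y_t-x^*\|_H\le\sigma_t$ for $t\le T$, and $\|x_t-x^*\|_H\le2\sigma_t$ for $t<T$.

*Proof.* Let $\Pi$ be the exact projection onto $\mathcal W$ in the $H$-norm. It is nonexpansive, and
$$\|y-\Pi z\|_H^2\le\|y-z\|_H^2-\|\Pi z-z\|_H^2\quad\text{for }y\in\mathcal W .$$
Hence $y=\mathrm{Proj}(H,Hz,\eta)$ satisfies
$$\|y-\Pi z\|_H\le\sqrt\eta\,\|z-x^*\|_H. \tag{4}$$

Put $z^*=x^*-H^{-1}A^Tr^*$. Optimality of $x^*$ says that $(r^*)^TA(w-x^*)\ge0$ for all $w\in\mathcal W$. This is exactly the condition $\Pi z^*=x^*$. Since $H^{-1}\preceq2G^{-1}$, we also have $\|z^*-x^*\|_H\le\sqrt2\rho$.

We use induction, starting from Lemma 8. Suppose that $\|y_t-x^*\|_H\le\sigma_t$ with $t<T$. In the real model $x_t=y_t$. In the word model $\|x_t-y_t\|_\infty\le\mu_t$, so
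$$\|x_t-y_t\|_H\le\mu_t\sqrt{d\operatorname{tr}H}\le\sigma_t .$$
This proves the bound on $x_t$.

The vectors $e_0,\dots,e_t$ sum to $Ax_t-b$. Therefore $u_{t+1}=A^Tb+(H-G)x_t$, and $z=H^{-1}u_{t+1}$ satisfies
$$z=x_t-H^{-1}A^T(Ax_t-b),\qquad z-z^*=H^{-1}(H-G)(x_t-x^*). \tag{5}$$
By (2),
$$\|z-z^*\|_H\le2\delta\|x_t-x^*\|_H\le\sigma_{t+1}/4 .$$
Nonexpansiveness and (4) now give
$$\|y_{t+1}-x^*\|_H\le\frac{\sigma_{t+1}}4+\sqrt\eta\Big(\frac{\sigma_{t+1}}4+\sqrt2\rho\Big)\le\frac{\sigma_{t+1}}2+\frac{h^{-T}\rho}2\le\sigma_{t+1}.\qquad∎$$

**Proof of Theorem 4.** The events of Lemmas 7 and 8 hold with probability at least $1-1/n$. If the algorithm does not stop in Step 3, then Lemma 9 and (3) give
$$\|Ay_T-b\|\le\rho+\sqrt2\cdot72n^4h^{-T}\rho\le(1+\epsilon/3)\rho .$$
Squaring proves the accuracy claim. There are $T+1=O(k)$ projections. Each iteration makes one product with $A$ and one with $A^T$, which proves the time bound in the real model.

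In the word model, we check that each modular product is valid.

- For $t\ge1$, the vector $\Delta=(x_t-x_{t-1})/\mu_t$ is integral, because $\mu_{t-1}=h\mu_t$. By Lemma 9,
$$\|A\Delta\|\le\sqrt2\,(2\sigma_t+2\sigma_{t-1})/\mu_t\le6h\Gamma .$$
- For $t=0$, we have $\|e_0\|\le\rho+2\sqrt2\sigma_0\le4\Gamma\mu_0$. If $\mu_0\le1$, then $b/\mu_0$ is integral and its residues are obtained by shifts. A modular product gives $e_0/\mu_0$.
- If $t=0$ and $\mu_0>1$, then $\|A(x_0/\mu_0)\|\le4\Gamma+\|b\|$. We compute this vector and treat the term $-b$ separately.

In each case, $A^T(\Lambda-I)$ is applied only to short vectors, at cost $O(N)$. The same holds for $A^T\Lambda b$ and $A^Tv$. The remaining work is $O(d)$ operations on long numbers per call, which $T_{\mathcal W}$ covers.

Finally, suppose $\rho>0$. We have $u_{t+1}=u_0+A^T(\Lambda-I)(Ax_t-b)$, so its entries are at most $n^{O(1)}(1+\rho)$ in magnitude. They are multiples of $\min\{1,\mu_t\}$, and $\mu_t\ge\rho\,\epsilon\,n^{-O(1)}$. This gives the stated lengths. If $\rho=0$, then $y_0=x^*$ and the algorithm stops in Step 3. ∎

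## Appendix B: Details on the Unconstrained Case

**Lemma 10.** Let $B$ be as in Theorem 3 and let $a=O(\log n)$. In expected time $d^{\theta'}\log^{O(1)}n$, one can compute a matrix $F$ of $O(\log n)$-bit fixed point numbers such that
$$F=B^{-1}+Z+E,$$
where $Z$ is integral and $|E_{ij}|\le2^{-a}$ for all $i,j$.

*Proof.* Apply Theorem 3(b), and write $w_j=\sum_{0\le i<\lceil\log_2s_j\rceil}2^iw_{ji}$ with $w_{ji}\in\{0,1\}^d$. By Hadamard's inequality, the number of pairs $(j,i)$ is $D\le d+\log_2|\det B|=O(d\log n)$. Modulo integer matrices,
$$B^{-1}\equiv\sum_{j,i}\operatorname{frac}(2^iv_j/s_j)\,w_{ji}^T .$$
Define $F$ by truncating each fractional part to $a'=a+\lceil\log_2(D+1)\rceil$ bits. The error in each entry is at most $2^{-a}$.

For fixed $j$, all the truncations are substrings of the first $\lceil\log_2s_j\rceil+a'$ binary digits of the entries of $v_j/s_j$. Fast division produces these digits, for all $j$, in time $d^2\log^{O(1)}n$. The sum is then one product of a $d\times D$ matrix and a $D\times d$ matrix. ∎

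**Proof of Theorem 5.** In the real model, invert $H$ once and apply Theorem 4 with $T_{\mathcal W}=O(d^2)$.

Consider the word model. If $k>d$, form $G$ and $A^Tb$ in $O(Nd)$ time and apply Theorem 3(a). So assume $k\le d$. We simulate Algorithm 2 with the exact projections $y_t=H^{-1}u_t$, but compute only $y_0$ and $y_T$.

Find $y_0$ by Theorem 3(a). Steps 3 and 4 and the rounding to $x_0$ cost $O(N)+d^2\log^{O(1)}n$. Since $\rho\le\|b\|$, we can choose the short number $\Gamma$ so that $\mu_0\le1$. If the algorithm has not stopped, then $\rho>0$, and
$$\rho^2=\frac{\det([A\ b]^T[A\ b])}{\det G}\ge\frac1{\det G}\ge n^{-O(d)} .$$
So every $u_t$ has $O(d\log n)$-bit entries, and updating it takes $O(d^2)$ word operations.

Let $g_t=A^T(Ax_t-b)/\mu_t$. This vector is integral. It equals $G(x_t-x^*)/\mu_t$, so the bound of Lemma 9 gives $\|g_t\|\le3\Gamma\|A\|$.

Apply Lemma 10 once to $B=QH$. Choose $a=O(\log n)$ so that $\|hQEg\|_\infty\le1/2$ whenever $\|g\|\le3\Gamma\|A\|$. Writing $[\cdot]$ for $\lfloor\cdot+\frac12\rfloor$, define
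$$\Delta_t=\big[-hH^{-1}g_t-hQEg_t\big],\qquad x_{t+1}=x_t+\mu_{t+1}\Delta_t .$$
By (5), $y_{t+1}=x_t-\mu_{t+1}hH^{-1}g_t$. Hence $x_{t+1}\in\mu_{t+1}\mathbb Z^d$ and $\|x_{t+1}-y_{t+1}\|_\infty\le\mu_{t+1}$. These are the only properties of the rounding used in Appendix A, so its induction applies unchanged.

Since $Z$ is integral,
$$\Delta_t\equiv[-hQFg_t]\pmod Q .$$
We obtain this residue in $O(d^2)$ time. A modular product gives $A\Delta_t$. From it we get $g_{t+1}=hg_t+A^TA\Delta_t$ and the next update of $u$.

Each iteration thus costs $O(N+d^2)$. One last use of Theorem 3(a) gives $y_T$, and (1) bounds all costs outside the loop. ∎

## Appendix C: Proof of the Lower Bound

Distances between matrices are in the Frobenius norm. The first lemma says that a small space of measurements can nearly determine many coordinates of $Cv$ only when $v$ is close to a small subspace.

**Lemma 11.** Let $\mathcal M$ be a linear space of matrices, let $s,\lambda>0$, and put $j=\lfloor\dim\mathcal M/s\rfloor$. Let $X$ be a bounded set of vectors. Suppose that for each $v\in X$, the quadratic form $u\mapsto\operatorname{dist}(uv^T,\mathcal M)^2$ has at least $s$ eigenvalues that are at most $\lambda^2$. Then $X$ lies within distance $(j+1)\lambda$ of a subspace of dimension at most $j$.

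*Proof.* The hypothesis passes to the closure, so we may take $X$ compact. We may also assume that its span has dimension greater than $j$. Choose $v_1,\dots,v_j\in X$ spanning a parallelepiped of largest volume $V>0$, and let $v_0\in X$.

For each $i$, there is a subspace $Y_i$ of dimension at least $s$ on which $\operatorname{dist}(uv_i^T,\mathcal M)\le\lambda\|u\|$. Since $(j+1)s>\dim\mathcal M$, there are $u_i\in Y_i$, not all zero, such that $Z=\sum_{i=0}^ju_iv_i^T$ is orthogonal to $\mathcal M$. For an index $i$ maximizing $\|u_i\|$,
$$\|u_i\|\operatorname{dist}\big(v_i,\operatorname{span}\{v_l:l\ne i\}\big)\le\|Z\|_F=\operatorname{dist}(Z,\mathcal M)\le(j+1)\lambda\|u_i\| .$$
So $v_0,\dots,v_j$ span volume at most $(j+1)\lambda V$. That volume also equals $V\operatorname{dist}(v_0,\operatorname{span}\{v_1,\dots,v_j\})$. ∎

Now assume the hypotheses of Theorem 6, and fix a deterministic algorithm making $nK$ measurements. Let $\mathcal M_t$ be the span of its first $t$ measurement matrices. Given the first $t$ answers, $C$ is Gaussian, with covariance the orthogonal projector onto $\mathcal M_t^\perp$. This follows by induction, because earlier answers determine each new measurement.

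Thus $u\mapsto\operatorname{dist}(uv^T,\mathcal M_t)^2$ is the conditional covariance form of $Cv$. Let $\nu_t(v,\lambda)$ count its eigenvalues that are at most $\lambda^2$. A measurement subtracts a positive semidefinite form of rank at most one, so
$$\nu_t(v,\lambda)\le\nu_{t+1}(v,\lambda)\le\nu_t(v,\lambda)+1. \tag{6}$$

We use the following small ball bound, which comes from bounding the density. A Gaussian vector in $\mathbb R^p$ with any mean and with covariance $\succeq\lambda^2I$ has norm at most $\alpha$ with probability at most $(\alpha/\lambda)^p$.

Let $v^*$ be the unit vector in the direction $(x^*,-1)$. Then $A^TCv^*=0$.

**Lemma 12.** Fix $t\le nK$ and $\lambda\le1$ with $\lambda'=\lambda n^{-7}\ge n^{-35K}$. With probability at most $2n^{-d/4}$, all three of the following hold:
$$\|C\|\le n,\qquad\nu_t(v^*,\lambda)\le n/2,\qquad\nu_t(v^*,\lambda')\ge n/4 .$$

*Proof.* Condition on the first $t$ answers. Let $X$ be the set of unit vectors $v$ with $\nu_t(v,\lambda)\le n/2$ and $\nu_t(v,\lambda')\ge n/4$. By Lemma 11, $X$ lies within $n\lambda'$ of a subspace of dimension at most $4K$.

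Let $\mathcal N$ be a maximal $4n\lambda'$-separated subset of $X$. Its projection onto that subspace is $2n\lambda'$-separated, so
$$|\mathcal N|\le\big(1+1/(n\lambda')\big)^{4K}\le n^{140K^2}\le n^{d/4} .$$
If $v^*\in X$ and $\|C\|\le n$, then for some $v\in\mathcal N$ the vector $y=Cv$ satisfies
$$\|y\|\le n,\qquad\|A^Ty\|=\|A^TC(v-v^*)\|\le4\lambda n^{-4}. \tag{7}$$

Fix $v\in\mathcal N$. Put $\mathcal M'=\mathcal M_t+\mathbb R^nv^T$, which has dimension at most $n(K+1)$. Let $X'$ be the set of $y$ with $\|y\|\le n$ for which the form
$$w\mapsto\operatorname{dist}(yw^T,\mathcal M')^2\quad\text{on }\mathbb R^{d+1} \tag{8}$$
has at least $d/2$ eigenvalues that are at most $\lambda^2/n^4$. Apply Lemma 11 to the transposed matrices. It places $X'$ within $\lambda/n$ of a subspace $L$ of dimension at most $2n(K+1)/d\le n/4$.

The covariance of $Cv$ has at least $n/2$ eigenvalues above $\lambda^2$. It is therefore at least $\lambda^2I$ on some subspace of $L^\perp$ of dimension at least $n/4$. The small ball bound gives $\Pr(Cv\in X')\le n^{-n/4}$.

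Now condition also on $Cv=y$, where $\|y\|\le n$ and $y\notin X'$. Then $C^Ty$ is Gaussian with covariance form (8). This form has more than $d/2+1$ eigenvalues above $\lambda^2/n^4$. So the covariance of $A^Ty$, which consists of the first $d$ coordinates, has at least $d/2$ such eigenvalues. Hence (7) has conditional probability at most $(4/n^2)^{d/2}\le n^{-d/2}$.

A union bound over $\mathcal N$ gives $n^{d/4}(n^{-n/4}+n^{-d/2})\le2n^{-d/4}$. ∎

**Proof of Theorem 6.** By averaging, we may assume that the algorithm is deterministic. Let $x$ be its output, and let $\hat v$ be the unit vector in the direction $(x,-1)$. Append the $n$ measurements that reveal $C\hat v$, and pad to exactly $nK$ measurements.

Put $\lambda_i=n^{-7i}$ for $1\le i\le5K$. Consider the event that

- $\|C\|\le3\sqrt n$ and $\sigma_{\min}(A)\ge\sqrt n/4$, and
- the event of Lemma 12 occurs for no pair $(t,\lambda_i)$ with $t\le nK$ and $i<5K$.

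By the Gaussian singular value bounds of Davidson and Szarek (2001), the first condition fails with probability at most $e^{-n/2}+e^{-n/32}$. The second fails with probability at most $2n^{2-d/4}$. Since $K\ge2$ forces $d\ge48^2$, the sum is at most $1/n$. We show that the algorithm cannot succeed on this event.

Suppose it does. Then
$$\|A(x-x^*)\|^2\le\epsilon f(x^*)\le\epsilon\|b\|^2\le9n\epsilon ,$$
so $\|x-x^*\|\le12\sqrt\epsilon$. As $\epsilon\le n^{-72K}$, we get $\|\hat v-v^*\|\le24\sqrt\epsilon\le\lambda_{5K}$. The final space $\mathcal M_{nK}$ contains $\mathbb R^n\hat v^T$, and therefore $\nu_{nK}(v^*,\lambda_i)=n$ for all $i$.

Initially $\nu_0(v^*,\lambda_i)=0$. By (6), there is a first time $t_i\le nK$ at which $\nu_{t_i}(v^*,\lambda_i)=\lfloor n/2\rfloor$, and $t_1\ge\lfloor n/2\rfloor>n/5$.

For $i<5K$, the second condition gives $\nu_{t_i}(v^*,\lambda_{i+1})<n/4$. By (6) again,
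$$t_{i+1}-t_i>\lfloor n/2\rfloor-n/4>n/5 .$$
Summing yields $t_{5K}>nK$, a contradiction. ∎

## References

- Birmpilis, S., Labahn, G., and Storjohann, A. 2023. A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix. *J. Symbolic Comput.* arXiv:2111.09949.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. 2020. The gradient complexity of linear regression. *COLT*.
- Chenakkod, S., Dereziński, M., and Dong, X. 2025. Optimal subspace embeddings: resolving Nelson–Nguyen conjecture up to sub-polylogarithmic factors. arXiv:2508.14234.
- Chenakkod, S., Dereziński, M., Dong, X., and Rudelson, M. 2024. Optimal embedding dimension for sparse subspace embeddings. *STOC*.
- Chepurko, N., Clarkson, K., Kacham, P., and Woodruff, D. 2022. Near-optimal algorithms for linear algebra in the current matrix multiplication time. *SODA*.
- Cherapanamjeri, Y., Silwal, S., Woodruff, D., and Zhou, S. 2023. Optimal algorithms for linear algebra in the current matrix multiplication time. *SODA*.
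- Clarkson, K., and Woodruff, D. 2013. Low rank approximation and regression in input sparsity time. *STOC*.
- Cohen, M. 2016. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. 2015. Uniform sampling for matrix approximation. *ITCS*.
- Cormode, G., and Dickens, C. 2019. Iterative Hessian sketch in input sparsity time. arXiv:1910.14166.
- Davidson, K., and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dereziński, M. 2022. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702.
- Dereziński, M., Epperly, E., and Meyer, R. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Emiris, I., Pan, V., and Yu, Y. 1998. Modular arithmetic for linear algebra computations in the real field. *J. Symbolic Comput.*
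- Ghadiri, M., Peng, R., and Vempala, S. 2023. The bit complexity of efficient continuous optimization. *FOCS*.
- Kacham, P., and Woodruff, D. 2023. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- Kozlov, M., Tarasov, S., and Khachiyan, L. 1980. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*
- Lacotte, J., and Pilanci, M. 2019. Faster least squares optimization. arXiv:1911.02675.
- Li, M., Miller, G., and Peng, R. 2013. Iterative row sampling. *FOCS*.
- Nelson, J., and Nguyen, H. 2013. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*.
- Pilanci, M., and Wainwright, M. 2016. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*.
- Storjohann, A. 2005. The shifted number system for fast linear algebra on integer matrices. *J. Complexity*.
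- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wan, Z. 2006. An algorithm to solve integer linear systems exactly using numerical methods. *J. Symbolic Comput.*
- Wang, D., and Xu, J. 2018. Large scale constrained linear regression revisited: faster algorithms via preconditioning. *AAAI*. arXiv:1802.03337.
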